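# A Short Proof for Clustering with Outliers on Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2027) showed that an ε-coreset for $(k,z)$-clustering with $m$ outliers can be maintained over a sliding window in small space. We give a short proof of this theorem. Outliers are handled by one deterministic rule: bucket the stored points by the distance to their $M$-th nearest *newer* neighbor, and keep the newest $(k+1)M$ points of each bucket. All other points go to a coreset for clustering without outliers. The analysis of the rule uses only the triangle inequality and counting. It also improves the outlier term of the size bound from $\widetilde O(2^{O(z\log(z+1))}(d^z+kd)m/\varepsilon)$ to $O(5^z km\varepsilon^{-1}\log(2d\Delta))$.

## 1 Introduction

In clustering with outliers (Charikar et al., 2001), the $m$ points farthest from the centers do not count toward the objective. For a finite set $X\subseteq\mathbb R^d$, a set $C$ of $k$ centers and an exponent $z\ge1$, the cost is

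$$\mathrm{cost}_z^{(m)}(X,C):=\min_{O\subseteq X,\ |O|\le m}\ \sum_{x\in X\setminus O}\mathrm{dist}^z(x,C),\tag{1}$$

where $\mathrm{dist}(x,C)$ is the Euclidean distance from $x$ to its nearest center. Minimizing (1) over $C$ is the $(k,z,m)$-clustering problem. The case $m=0$ is called *vanilla* clustering.

**The sliding-window setting.** The points of a fixed stream $p_1,\dots,p_n$ arrive one at a time. At time $t$, the data set is the window $\mathsf{Win}_t:=\{p_{\max\{1,t-W+1\}},\dots,p_t\}$, and the algorithm should store far fewer than $W$ points.

**Coresets for clustering with outliers.** A coreset is a weighted subset that approximates the cost of every center set (Definition 2.1). Woodruff et al. (2023) maintain vanilla coresets on sliding windows. Using their construction as a black box, Anonymous (2027) obtained the first sliding-window coreset for $(k,z,m)$-clustering. We know of no other proof of that result.

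**Main result.** We reprove Theorem 1.1 of Anonymous (2027), with a smaller second term.

**Theorem 1.1.** *Let $z,k,m,n,d,\Delta,W\ge1$ be integers with $W\le n$, and let $0<\varepsilon<1$. There is a randomized algorithm with the following guarantee on every stream of $n$ distinct points of $[\Delta]^d$. With high probability, at all times $t$ it outputs an $\varepsilon$-coreset for $(k,z,m)$-clustering on $\mathsf{Win}_t$ of size*

$$\widetilde O\left(\frac{k}{\min\{\varepsilon^4,\varepsilon^{2+z}\}}\right)+O\left(\frac{5^z\,km}{\varepsilon}\log(2d\Delta)\right).\tag{2}$$

*Apart from the working memory of the vanilla black box, its space is also bounded by (2).*

Since $5^zk\le 2^{O(z\log(z+1))}(d^z+kd)$, this implies the original bound

$$\widetilde O\left(\frac{k}{\min\{\varepsilon^4,\varepsilon^{2+z}\}}+2^{O(z\log(z+1))}\frac{(d^z+kd)m}{\varepsilon}\right).$$

The conventions are those of the original. Space is counted in point records, and $\widetilde O$ suppresses polylogarithmic factors in the parameters. In both proofs, the factor suppressed in the first term comes from running the black box under merge-and-reduce, and it depends on $z$.

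**Technical overview.** Both proofs store an outer set exactly and compress the remaining inner set by a vanilla coreset. A compressed point cannot be recovered, so points may move only from the outer set to the inner set.

Anonymous (2027) achieves this by making a reduction of Jiang & Lou (2025) mergeable. For each guess of the optimum, that construction partitions space by consistent hashing, extracts isolated points by two-level min-hash sampling, and stores the first points of each remaining bucket. It must then record how the sample changes over all prefixes, bound the length of this history, merge histories, and track the prefix at which the guess fails.

**Our idea.** We release a point $p$ to the inner set only when, for every center set, at least $M=\Theta(5^zm/\varepsilon)$ newer points are at least a fifth as far from the centers as $p$ is. Then $p$ costs at most an $\varepsilon/m$ fraction of the cost with outliers, so it hardly matters whether such points are declared outliers.

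Newer points expire later than $p$. The condition therefore holds for as long as $p$ is in the window, *whether or not we still store those newer points*. So there is no history to maintain. We only need to show that all but a few points of any timestamped set satisfy the condition, and this takes two short cases (Lemma 3.2).

The proof needs no optimum guesses, hashing or isolation sampling. Its only external ingredient is the vanilla black box named in the theorem (Lemma 2.3), which says nothing about outliers.

### 1.1 Related Work

**Reductions to vanilla coresets.** The principle that points contributing an $\varepsilon/m$ fraction of the cost can be left to a vanilla coreset is due to Jiang & Lou (2025) and, for general losses, In et al. (2025). Both obtain an additive term of about $km/\varepsilon$ offline, and Lemma 3.3 is a version of their principle. Near-tight offline bounds are given by Huang et al. (2026). The one-way movement from the outer to the inner set comes from Anonymous (2027).

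**Clustering in sliding windows.** Lemma 3.4 is the merge-and-reduce method (Bentley & Saxe, 1980) applied to time-reversed online coresets, as in Braverman et al. (2020), Woodruff et al. (2023) and Anonymous (2027, Lemma B.4). We prove it for completeness. Keeping recent points at every distance scale, and certifying a large radius by a packing, are familiar from sliding-window $k$-center (Cohen-Addad et al., 2016; de Berg et al., 2021; Pellizzoni et al., 2022). For that problem, Giliberti et al. (2026) also cover each point by a newer one.

**Nearest-neighbor outlier scores.** The distance to the $M$-th nearest neighbor is a classical outlier score (Ramaswamy et al., 2000). Jiang & Zhou (2026) use it for an offline constant-factor reduction from robust to vanilla $k$-means when the optimal clusters are large. In distance-based outlier detection, Angiulli & Fassetti (2007) observed that a point with enough newer neighbors stays an inlier until it expires. Our contribution is the combination of these ideas in Lemma 3.2, and the resulting proof of Theorem 1.1.

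## 2 Preliminaries

**Notation.** Let $[\Delta]:=\{1,\dots,\Delta\}$. A *center set* is any $C\subseteq\mathbb R^d$ with $|C|=k$. The point $p_i$ is stored with its timestamp $i$, and it is *newer* than $p_j$ if $i>j$. A weighted set $Y$ has weights $w_Y\ge0$, and points of an unweighted set have weight $1$. We write $Y_{\ge s}$ for the restriction of $Y$ to timestamps at least $s$.

For real $h\ge0$, an *$h$-removal* from $Y$ is a function $\ell$ with $0\le\ell\le w_Y$ and $\sum_y\ell(y)\le h$. The cost (1) extends to weighted sets by

$$\mathrm{cost}_z^{(h)}(Y,C):=\min_{h\text{-removals }\ell}\ \sum_{y\in Y}\big(w_Y(y)-\ell(y)\big)\,\mathrm{dist}^z(y,C).$$

We abbreviate $\mathrm{cost}_z^{(0)}$ to $\mathrm{cost}_z$.

**Definition 2.1 (Coreset with outliers).** A weighted set $S$ supported on $X$ is an *$\varepsilon$-coreset for $(k,z,m)$-clustering on $X$* if

$$\big|\mathrm{cost}_z^{(h)}(S,C)-\mathrm{cost}_z^{(h)}(X,C)\big|\le\varepsilon\,\mathrm{cost}_z^{(h)}(X,C)$$

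for all center sets $C$ and all real $h\in[0,m]$. For $m=0$ we call $S$ a *vanilla $\varepsilon$-coreset*.

**Definition 2.2 (Suffix coreset).** A weighted set $V$ is a *suffix $\alpha$-coreset* for a set $P$ of stream points if $V_{\ge s}$ is a vanilla $\alpha$-coreset for $P_{\ge s}$ for every $s$.

### 2.1 The vanilla black box of Woodruff et al. (2023)

**Lemma 2.3 (Woodruff et al., 2023, Theorem 1.3).** *Let $0<\eta,\delta<1$. There is a randomized one-pass algorithm that reads a sequence of at most $L$ points of $[\Delta]^d$, possibly with repetitions, and outputs a weighted subsequence. With probability at least $1-\delta$, the output has at most*

$$N_{\mathcal V}(L,\eta,\delta)=\frac{k}{\min\{\eta^4,\eta^{2+z}\}}\,\mathrm{polylog}\frac{L\Delta}{\eta\delta}$$

*entries, and its restriction to each prefix of the input is a vanilla $\eta$-coreset for that prefix.*

The published statement has failure probability $1/\mathrm{poly}(L)$. Padding the end of the input gives the form above, which is also the form used by Anonymous (2027, Section B.3).

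## 3 Coresets from Dominated Points

We state three lemmas and deduce Theorem 1.1 from them. Their proofs, which are independent of one another, follow in Sections 3.2–3.4. Throughout, set

$$\alpha:=\varepsilon/3,\qquad M:=m+\lceil 5^zm/\alpha\rceil,\qquad B:=(k+1)M\big(2+\log_2(\sqrt d\,\Delta)\big).$$

### 3.1 Algorithm and main lemmas

**Definition 3.1 (Dominated point).** A point $p$ is *dominated* by a set $Q$ if, for every center set $C$, at least $M$ points $q\in Q$ satisfy $\mathrm{dist}(q,C)\ge\mathrm{dist}(p,C)/5$.

A point dominated by $Q$ is dominated by every superset of $Q$. The first lemma finds dominated points.

**Lemma 3.2.** *There is a deterministic procedure that, given a set $Z$ of stream points, uses space $O(|Z|)$ and returns a subset $\mathsf{Filter}(Z)\subseteq Z$ of size at most $B$. Every $p\in Z\setminus\mathsf{Filter}(Z)$ is dominated by the set of points of $Z$ newer than $p$.*

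The second shows that a vanilla coreset suffices for dominated points.

**Lemma 3.3.** *Let an unweighted set $X$ be partitioned into $K$ and $T$, where every point of $T$ is dominated by $X$. If $S$ is a vanilla $\alpha$-coreset for $T$, then $K\cup S$ is an $\varepsilon$-coreset for $(k,z,m)$-clustering on $X$.*

The third maintains the vanilla coreset. It allows any insertion order, because points need not be released in the order of their timestamps.

**Lemma 3.4.** *Let $0<\delta<1$, $J:=1+\lfloor\log_2n\rfloor$ and $\eta:=\alpha/(4J)$. Suppose at most $n$ distinct stream points are inserted in an arbitrary fixed order. There is a data structure that, with probability at least $1-\delta$, holds after every insertion a suffix $\alpha$-coreset for the inserted points, of size at most*

$$J\cdot N_{\mathcal V}\big(\lceil 3n/\eta\rceil,\eta,\delta/n\big).\tag{3}$$

*Its space, apart from the working memory of the black box, is within a constant factor of (3).*

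**Algorithm 1.** Start with $\mathsf{Outer}=\varnothing$ and an empty instance of Lemma 3.4, whose current coreset we denote by $V$. When $p_t$ arrives:

1. Set $Z\leftarrow\mathsf{Outer}\cup\{p_t\}$ and $\mathsf{Outer}\leftarrow\mathsf{Filter}(Z)$.
2. Insert the points of $Z\setminus\mathsf{Outer}$ into the data structure.
3. Output $\mathsf{Outer}_{\ge s}\cup V_{\ge s}$, where $s=\max\{1,t-W+1\}$.

*Proof of Theorem 1.1.* Run Algorithm 1 with $\delta=1/\mathrm{poly}(n)$. Since $\mathsf{Filter}$ is deterministic, the stream alone fixes the sequence of insertions. Lemma 3.4 therefore applies, and we condition on its success.

Fix a time $t$, and let $\mathsf{Inner}$ be the set of points inserted so far. The sets $K:=\mathsf{Outer}_{\ge s}$ and $T:=\mathsf{Inner}_{\ge s}$ partition $\mathsf{Win}_t$, and $V_{\ge s}$ is a vanilla $\alpha$-coreset for $T$.

Each $p\in T$ was dropped by $\mathsf{Filter}$ at some time $t'\le t$. By Lemma 3.2, it is dominated by a set of points that arrived after $p$ and no later than $t'$. Since $p\in\mathsf{Win}_t$, all these points lie in $\mathsf{Win}_t$, so $p$ is dominated by $\mathsf{Win}_t$. Lemma 3.3 now shows that the output is an $\varepsilon$-coreset for $(k,z,m)$-clustering on $\mathsf{Win}_t$.

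Finally, (3) gives the first term of (2). The bound $|Z|\le B+1=O(5^zkm\varepsilon^{-1}\log(2d\Delta))$ gives the second. These bound both the output size and the space. □

### 3.2 Finding dominated points

*Proof of Lemma 3.2.* For $p\in Z$, let $\rho(p)$ be the $M$-th smallest of the distances from $p$ to the newer points of $Z$. Put $\rho(p):=\infty$ if there are fewer than $M$ newer points. Bucket the points of $Z$ by the value of $\lfloor\log_2\rho(p)\rfloor$, with one bucket for $\infty$. Let $\mathsf{Filter}(Z)$ consist of the newest $(k+1)M$ points of each bucket, or the whole bucket if it is smaller. This is computable in space $O(|Z|)$.

The points are distinct grid points, so every finite $\rho(p)$ lies in $[1,\sqrt d\,\Delta]$. Hence there are at most $2+\log_2(\sqrt d\,\Delta)$ buckets, and $|\mathsf{Filter}(Z)|\le B$.

Let $p\in Z\setminus\mathsf{Filter}(Z)$. The bucket for $\infty$ has at most $M$ points and is kept entirely. So there is an $r>0$ such that $r\le\rho(q)<2r$ for all $q$ in the bucket of $p$. Fix a center set $C$.

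*Case 1: $\mathrm{dist}(p,C)\ge5r/2$.* Since $\rho(p)<2r$, at least $M$ newer points $q\in Z$ lie within distance $2r$ of $p$. Each satisfies

$$\mathrm{dist}(q,C)\ge\mathrm{dist}(p,C)-2r\ge\mathrm{dist}(p,C)/5.$$

*Case 2: $\mathrm{dist}(p,C)<5r/2$.* Let $A$ be the set of $(k+1)M$ points kept from the bucket of $p$. All of them are newer than $p$. An open ball of radius $r/2$ contains at most $M$ points of $A$. Otherwise the oldest point $q$ of $A$ in the ball would have $M$ newer points at distance less than $r$, contradicting $\rho(q)\ge r$. The $k$ such balls around the centers thus contain at most $kM$ points of $A$. This leaves at least $M$ points $q\in A$ with

$$\mathrm{dist}(q,C)\ge r/2>\mathrm{dist}(p,C)/5.\qquad\square$$

### 3.3 Compressing dominated points

*Proof of Lemma 3.3.* We may assume $T\ne\varnothing$. Fix a center set $C$ and $h\in[0,m]$, and put

$$\Phi:=\mathrm{cost}_z^{(h)}(X,C),\qquad a:=\max_{p\in T}\mathrm{dist}^z(p,C).$$

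A point attaining the maximum is dominated by $X$, so $M$ points of $X$ each cost at least $a/5^z$. An $h$-removal takes weight at most $m$ from them. Therefore $\Phi\ge(M-m)a/5^z$, and the choice of $M$ gives

$$ma\le\alpha\Phi.\tag{4}$$

Next, let $F:=\mathrm{cost}_z^{(h)}(K,C)$. Every weighted set $Y$ supported on $T$ satisfies

$$F+\mathrm{cost}_z(Y,C)-ma\ \le\ \mathrm{cost}_z^{(h)}(K\cup Y,C)\ \le\ F+\mathrm{cost}_z(Y,C).\tag{5}$$

For the upper bound, remove weight from $K$ only. For the lower bound, any $h$-removal leaves cost at least $F$ on $K$ and saves at most $ha\le ma$ on $Y$.

Taking $Y=T$ in (5) and using (4) gives $\mathrm{cost}_z(T,C)\le\Phi+ma\le2\Phi$. Comparing (5) for $Y=S$ and for $Y=T$, we obtain

$$\begin{aligned}\big|\mathrm{cost}_z^{(h)}(K\cup S,C)-\Phi\big|&\le\big|\mathrm{cost}_z(S,C)-\mathrm{cost}_z(T,C)\big|+ma\\&\le\alpha\,\mathrm{cost}_z(T,C)+\alpha\Phi\ \le\ 3\alpha\Phi=\varepsilon\Phi.\qquad\square\end{aligned}$$

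### 3.4 Maintaining the vanilla coreset

*Proof of Lemma 3.4.* Partition the inserted points into blocks, as in a binary counter. A new point forms a block of level $0$. Whenever two blocks have the same level $j$, they merge into one block of level $j+1$. A block of level $j$ has $2^j$ points, so $j<J$, and at most $J$ blocks remain after each insertion.

For a block of level $j$ we store only a suffix $4j\eta$-coreset, which at level $0$ is the point itself. Vanilla cost is additive over disjoint sets and $4j\eta\le\alpha$. The union of the stored coresets is therefore a suffix $\alpha$-coreset for all inserted points.

It remains to implement a merge. Let $P$ be the union of two blocks of level $j$, and let $Y$ be the union of their coresets. By additivity, $Y$ is a suffix $\beta$-coreset for $P$ with $\beta:=4j\eta<1$. Round the weights of $Y$ up to multiples of $\eta$, and call the result $Y'$. Each point of $Y$ has weight $1$ in $P$, so for all $s$ and $C$,

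$$(1-\beta)\,\mathrm{cost}_z(P_{\ge s},C)\le\mathrm{cost}_z(Y'_{\ge s},C)\le(1+\beta+\eta)\,\mathrm{cost}_z(P_{\ge s},C).$$

Feed the points $y\in Y'$ to the algorithm of Lemma 2.3 from newest to oldest, repeating each one $w_{Y'}(y)/\eta$ times. The copies are generated on the fly. Multiply the output weights by $\eta$ and combine copies of the same point. For every $s$, the copies with timestamp at least $s$ form a prefix of the input, so the result is a suffix $\eta$-coreset for $Y'$. Since

$$(1+\eta)(1+\beta+\eta)\le1+\beta+4\eta\qquad\text{and}\qquad(1-\eta)(1-\beta)\ge1-\beta-4\eta,$$

it is a suffix $4(j+1)\eta$-coreset for $P$, as required.

To bound the input length, move all centers to infinity in the inequality $\mathrm{cost}_z(Y,C)\le2\,\mathrm{cost}_z(P,C)$. This shows that $Y$ has total weight at most $2|P|\le2n$. The input thus has length at most $2n/\eta+n\le3n/\eta$.

There are fewer than $n$ merges, and each uses fresh random bits. Conditioned on the success of the earlier merges, each one yields a valid coreset of size at most $N_{\mathcal V}(\lceil3n/\eta\rceil,\eta,\delta/n)$ except with probability $\delta/n$. A union bound gives the success probability and the size (3). Only $O(J)$ coresets are held at any moment, which gives the space bound. □

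## 4 AI Disclosure

This paper, including its proofs, was written by an AI system.
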